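# The Converse of Cauchy Interlacing for the Hyperbolic Quadratic Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ritz values of a hyperbolic quadratic eigenvalue problem (HQEP) come in two types, and those of each type interlace the quadratic eigenvalues of that type. For a Hermitian matrix, Fan and Pall showed in 1957 that every interlacing sequence is attained on some subspace. We study how much of this converse holds for a given HQEP. For one type at a time, all of it does. For both types together, on hyperplanes of $\mathbb C^n$, and with prescribed simple quadratic eigenvalues, exactly one list of Ritz values is attained by every HQEP. It consists of the zeros of the Wronskian of the pos- and neg-type characteristic polynomials. No such list exists for real hyperplanes or for degree three and higher. We then prove two lower bounds on any exact refinement of interlacing for hyperplanes. For each $n\ge8$ there is an HQEP whose attainable Ritz values cannot be described by polynomials with degrees summing to less than $2^{\lfloor n/4\rfloor-2}$. Deciding attainability is complete for the existential theory of the reals, and hence NP-hard. We also determine the pairs of Rayleigh quotients attained by every HQEP with given quadratic eigenvalues.

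**Key words.** Hyperbolic quadratic eigenvalue problem, Ritz value, Cauchy interlacing inequality, Fan-Pall theorem, Wronskian, Sinkhorn normal form, lower bound

**AMS subject classifications.** 15A18, 15A22, 15A29, 15A42, 68Q17

## 1 Introduction

It was shown by Fan and Pall [5] that Cauchy's interlacing inequalities describe the Ritz values of a Hermitian matrix completely: whatever the matrix, each sequence that satisfies them is the spectrum of one of its compressions. We ask the same question for

$$\boldsymbol Q(\lambda)=\lambda^2A+\lambda B+C, \tag{1.1}$$

where $A,B,C\in\mathbb C^{n\times n}$ are Hermitian, $A\succ0$, and

$$(x^{\rm H}Bx)^2>4(x^{\rm H}Ax)(x^{\rm H}Cx)\quad\text{for all }x\ne0 .$$

Such a polynomial is called *hyperbolic*. Its quadratic eigenvalues are real, with $n$ of *neg-type* and $n$ of *pos-type*:

$$\lambda_1^-\le\dots\le\lambda_n^-<\lambda_1^+\le\dots\le\lambda_n^+ . \tag{1.2}$$

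If $X\in\mathbb C^{n\times k}$ has rank $k$, then $X^{\rm H}\boldsymbol Q(\lambda)X$ is hyperbolic too. Its quadratic eigenvalues $\mu_j^\pm$, ordered as in (1.2), are the *Ritz values* on the column space of $X$. They satisfy

$$\lambda_j^\pm\le\mu_j^\pm\le\lambda_{j+n-k}^\pm,\qquad 1\le j\le k. \tag{1.3}$$

These inequalities are due to Veselić [14]. Liang and Li [10, Theorem 3.6] derived them from their Amir-Moéz type min-max principles, the same principles that justify their Rayleigh-Ritz procedure. They also pointed out that (1.3) is sharper than what linearization gives. Our subject is how much further it can be sharpened.

The closest earlier result we know is that of Azizov, Dijksma, Förster, and Jonas [1]. For $k=n-1$, they realize any interlacing data by a suitably constructed tridiagonal hyperbolic polynomial. Thus no stronger necessary condition for hyperplanes can be stated in terms of (1.2) alone.

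For Hermitian matrices, such an inverse theorem is the same thing as the Fan-Pall theorem, because isospectral matrices are unitarily similar. Isospectral hyperbolic polynomials need not be congruent. So [1] leaves two questions open: which Ritz values does a *given* polynomial attain, and which are *guaranteed* by its quadratic eigenvalues?

On guaranteed Ritz values, we will

- prove the full Fan-Pall theorem for either type alone, for all $k$ (Theorem 3.1);
- prove that, for both types, $k=n-1$, and simple quadratic eigenvalues, exactly one list is guaranteed, and identify it (Theorem 4.1);
- show that none is guaranteed in the corresponding problems for real hyperplanes or higher degrees (Theorem 4.2);
- find all guaranteed pairs for $k=1$ (Theorem 4.3).

For hyperplanes and simple eigenvalues, the guaranteed lists are therefore *all* interlacing lists in degree one, *exactly one* in degree two, and *none* in higher degrees.

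On the Ritz values of a given polynomial, for $k=n-1$, we will

- construct a polynomial for which any exact description by polynomial inequalities has total degree exponential in $n$ (Theorem 5.1);
- prove that deciding attainability is complete for the existential theory of the reals (Theorem 5.2).

Three results from the literature are essential. The first is the parametrization of isospectral polynomials by a unitary matrix in [10, Theorem 2.5]; see also [6]. The second is the Sinkhorn normal form of a unitary matrix, proved by Idel and Wolf [7] from the non-displaceability of the Clifford torus [2, 3]; see also [8]. The third, needed only for Theorem 5.2, is Schaefer's theorem on linkages [13]. Theorem 4.1 also has a linear ancestor. Compressing a diagonal matrix to the orthogonal complement of a vector with entries of equal modulus differentiates its characteristic polynomial, a fact exploited by Malamud [11] and Pereira [12].

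Section 2 expresses the Ritz values on a hyperplane through two probability vectors. Sections 3 and 4 treat one type and both types, respectively. The lower bounds occupy section 5, and section 6 lists what remains open.

**Notation.** We assume $n\ge2$ and $1\le k\le n-1$. The list (1.2) is denoted by $\Lambda$ and is called *simple* if its $2n$ entries are distinct. We set

$$\Lambda_\pm=\operatorname{diag}(\lambda_1^\pm,\dots,\lambda_n^\pm),\qquad \varphi_\pm(\lambda)=\prod_{i=1}^n(\lambda-\lambda_i^\pm).$$

The set of hyperbolic polynomials (1.1) with quadratic eigenvalues $\Lambda$ is $\mathcal H(\Lambda)$. The set of ordered lists $\mu=(\mu^-,\mu^+)\in\mathbb R^{2k}$ satisfying (1.3) is $\mathcal I_k(\Lambda)$. Those attained as Ritz values of $\boldsymbol Q$ form $\mathcal R_k(\boldsymbol Q)$, and the guaranteed ones form

$$\mathcal G_k(\Lambda)=\bigcap_{\boldsymbol Q\in\mathcal H(\Lambda)}\mathcal R_k(\boldsymbol Q).$$

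Finally, $\Delta\subset\mathbb R^n$ is the simplex of probability vectors, $|y|^2$ is the vector with entries $|y_i|^2$, $e_i$ is the $i$th coordinate vector, and $\iota=\sqrt{-1}$.

## 2 Isospectral polynomials and their compressions

For a unitary $\Upsilon\in\mathbb C^{n\times n}$, define

$$\boldsymbol Q_\Upsilon(\lambda)=(\lambda I-\Upsilon\Lambda_-\Upsilon^{\rm H})(\Lambda_+-\Upsilon\Lambda_-\Upsilon^{\rm H})^{-1}(\lambda I-\Lambda_+). \tag{2.1}$$

**Theorem 2.1** ([10, Theorem 2.5 and (2.28a)]). *Each $\boldsymbol Q_\Upsilon$ belongs to $\mathcal H(\Lambda)$. Conversely, for each $\boldsymbol Q\in\mathcal H(\Lambda)$ there are a nonsingular $U$ and a unitary $\Upsilon$ with $U^{\rm H}\boldsymbol Q(\lambda)U=\boldsymbol Q_\Upsilon(\lambda)$.*

Congruence does not change $\mathcal R_k(\boldsymbol Q)$, so it is enough to study the polynomials (2.1). Inverting (2.1) gives

$$\boldsymbol Q_\Upsilon(\lambda)^{-1}=(\lambda I-\Lambda_+)^{-1}-\Upsilon(\lambda I-\Lambda_-)^{-1}\Upsilon^{\rm H}. \tag{2.2}$$

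For $p,q\in\Delta$, put $c=\sum_ip_i\lambda_i^+-\sum_iq_i\lambda_i^->0$ and

$$g_{p,q}(\lambda)=\frac{\varphi_+(\lambda)\varphi_-(\lambda)}{c}\left(\sum_{i=1}^n\frac{p_i}{\lambda-\lambda_i^+}-\sum_{i=1}^n\frac{q_i}{\lambda-\lambda_i^-}\right). \tag{2.3}$$

The expression in parentheses is $c\lambda^{-2}+O(\lambda^{-3})$ at infinity. Hence $g_{p,q}$ is a monic polynomial of degree $2n-2$.

**Lemma 2.1.**

1. *For a unit vector $y$, the Ritz values of $\boldsymbol Q_\Upsilon$ on $y^\perp$ are the zeros of $g_{p,q}$, where*
$$p=|y|^2,\qquad q=|\Upsilon^{\rm H}y|^2. \tag{2.4}$$
2. *For all $p,q\in\Delta$, the ordered zeros of $g_{p,q}$ form a point $\mu(p,q)\in\mathcal I_{n-1}(\Lambda)$.*
3. *If $\Lambda$ is simple, then $\mu(p,q)$ determines $(p,q)$. Consequently, $\mu(p,q)\in\mathcal R_{n-1}(\boldsymbol Q_\Upsilon)$ if and only if (2.4) has a solution $y\in\mathbb C^n$.*

*Proof.* Choose $X$ so that $[X,y]$ is unitary. By Cramer's rule, for any matrix polynomial $\boldsymbol P$ of order $n$ with $\det\boldsymbol P\not\equiv0$,

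$$\det\big(X^{\rm H}\boldsymbol P(\lambda)X\big)=\det\boldsymbol P(\lambda)\cdot y^{\rm H}\boldsymbol P(\lambda)^{-1}y. \tag{2.5}$$

Since $\det\boldsymbol Q_\Upsilon$ is a nonzero constant times $\varphi_+\varphi_-$, item 1 follows from (2.2).

For item 2, let $y=(\sqrt{p_i})_i$ and choose a unitary $\Upsilon$ with $\Upsilon^{\rm H}y=(\sqrt{q_i})_i$. Then apply item 1 and (1.3).

For item 3, the residues of $g_{p,q}/(\varphi_+\varphi_-)$ at $\lambda_i^+$ and $\lambda_i^-$ are $p_i/c$ and $-q_i/c$. The equation $\sum_ip_i=1$ determines $c$. $\square$

**Remark 2.1.** If $p=e_1$ in (2.4), then $y$ is fixed up to a phase, and only one $q$ is possible. Thus $\mathcal R_{n-1}(\boldsymbol Q)\ne\mathcal I_{n-1}(\Lambda)$ for *every* $\boldsymbol Q$ with simple quadratic eigenvalues.

## 3 Ritz values of one type

Each half of (1.3) is exact for every polynomial.

**Theorem 3.1.** *Let $\boldsymbol Q\in\mathcal H(\Lambda)$ and $\mathrm{typ}\in\{+,-\}$. Suppose that $\nu_1\le\dots\le\nu_k$ satisfy*

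$$\lambda_j^{\rm typ}\le\nu_j\le\lambda_{j+n-k}^{\rm typ},\qquad 1\le j\le k.$$

*Then there is a $k$-dimensional subspace on which $\mu_j^{\rm typ}=\nu_j$ for all $j$.*

*Proof.* Replacing $\boldsymbol Q(\lambda)$ by $\boldsymbol Q(-\lambda)$ if necessary, we may take $\mathrm{typ}=+$. We may also take $\boldsymbol Q=\boldsymbol Q_\Upsilon$.

First let $k=n-1$ and let the $\lambda_i^+$ be distinct. For an interlacing sequence $\nu$, define $\omega(\nu)$ by

$$\frac{\prod_{j=1}^{n-1}(\lambda-\nu_j)}{\varphi_+(\lambda)}=\sum_{i=1}^n\frac{\omega_i(\nu)}{\lambda-\lambda_i^+}.$$

Interlacing makes the residues nonnegative, and the behavior at infinity makes their sum $1$. Thus $\omega(\nu)\in\Delta$, and $\omega(\nu)$ determines $\nu$.

For $p\in\Delta$, let $\mu^+(p)$ be the pos-type Ritz values on the hyperplane orthogonal to $(\sqrt{p_i})_i$. By Lemma 2.1, $F(p)=\omega(\mu^+(p))$ is a continuous map of $\Delta$ into itself. If $p_i=0$, then (2.3) vanishes at $\lambda_i^+$. This zero is a pos-type Ritz value by (1.3), so $F_i(p)=0$. Hence $F$ maps each face of $\Delta$ into itself.

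It is standard that such a map is onto. Indeed, its restriction to the boundary $\partial\Delta$ is homotopic to the identity within $\partial\Delta$, along line segments. If $F$ missed an interior point, radial projection from that point would extend this restriction to a map $\Delta\to\partial\Delta$. The sphere $\partial\Delta$ would then be contractible, which it is not. Since $F(\Delta)$ is closed, $F(\Delta)=\Delta$. A solution of $F(p)=\omega(\nu)$ gives the required hyperplane.

If some $\lambda_i^+$ coincide, replace $\lambda_i^+$ by $\lambda_i^++2i\varepsilon$ and $\nu_i$ by $\nu_i+(2i+1)\varepsilon$, keeping $\Lambda_-$ and $\Upsilon$. The case just proved gives a unit normal vector for each $\varepsilon>0$. By continuity of (2.3), any limit point of these vectors as $\varepsilon\to0$ solves the original problem.

Finally, use induction on $r=n-k$. For $r\ge2$, set $\nu_j=-\infty$ for $j\le0$ and

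$$\eta_j=\max\{\lambda_j^+,\nu_{j-r+1}\},\qquad 1\le j\le n-1.$$

Then $\lambda_j^+\le\eta_j\le\lambda_{j+1}^+$ for $j\le n-1$, and $\eta_j\le\nu_j\le\eta_{j+r-1}$ for $j\le k$. Compress $\boldsymbol Q$ to a hyperplane with pos-type Ritz values $\eta$, and apply the induction hypothesis to the compression. $\square$

**Remark 3.1.** The principles [10, (3.13) and (3.19)] give the extrema of a nondecreasing function of the Ritz values of one type. By Theorem 3.1, the entire range of an arbitrary such function is its range over the interlacing sequences.

## 4 Ritz values of both types

### 4.1 Hyperplanes

Our main result concerns the Wronskian

$$W(\lambda)=\varphi_+'(\lambda)\varphi_-(\lambda)-\varphi_+(\lambda)\varphi_-'(\lambda).$$

Let $u=(1/n,\dots,1/n)$. Since $\varphi_\pm'/\varphi_\pm=\sum_i(\lambda-\lambda_i^\pm)^{-1}$, the polynomial $W$ is a positive multiple of $g_{u,u}$. Its $2n-2$ zeros therefore form a point $\mu_W=\mu(u,u)$ of $\mathcal I_{n-1}(\Lambda)$.

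**Theorem 4.1.**

1. *Every $\boldsymbol Q\in\mathcal H(\Lambda)$ has Ritz values $\mu_W$ on some hyperplane of $\mathbb C^n$.*
2. *If $\Lambda$ is simple, then*
$$\mathcal G_{n-1}(\Lambda)=\{\mu_W\}.$$
*In fact, with $\lambda_{n+1}^-:=\lambda_1^-$, the two polynomials*
$$\operatorname{diag}\big((\lambda-\lambda_i^-)(\lambda-\lambda_i^+)\big)_{i=1}^n,\qquad \operatorname{diag}\big((\lambda-\lambda_{i+1}^-)(\lambda-\lambda_i^+)\big)_{i=1}^n \tag{4.1}$$
*have no other list of hyperplane Ritz values in common.*
3. *For every $\Lambda$ and every $k$, the set $\mathcal G_k(\Lambda)$ is nonempty.*

The proof uses the Sinkhorn normal form in the following equivalent version.

**Lemma 4.1** ([7, Lemma 1 and Theorem 2]). *For each unitary $U\in\mathbb C^{n\times n}$ there is $z\in\mathbb C^n$ such that all entries of $z$ and of $Uz$ have modulus $1$.*

*Proof of Theorem 4.1.* For item 1, take $\boldsymbol Q=\boldsymbol Q_\Upsilon$. Apply Lemma 4.1 to $\Upsilon^{\rm H}$ and put $y=z/\sqrt n$. Then $|y|^2=|\Upsilon^{\rm H}y|^2=u$, so the Ritz values on $y^\perp$ are $\mu_W$ by Lemma 2.1.

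For item 2, the polynomials (4.1) are congruent to $\boldsymbol Q_I$ and $\boldsymbol Q_S$, where $S$ is the permutation matrix of an $n$-cycle. A list attained by the first is $\mu(p,p)$ for some $p\in\Delta$. A list attained by the second is $\mu(p',S^{\rm T}p')$ for some $p'\in\Delta$. If the lists agree, item 3 of Lemma 2.1 gives $p=p'=S^{\rm T}p'$. The only probability vector fixed by an $n$-cycle is $u$.

For item 3, the compression in item 1 is hyperbolic, and its quadratic eigenvalues depend only on $\Lambda$. Apply item 1 a total of $n-k$ times. $\square$

**Example 4.1.** Take $n=2$ and quadratic eigenvalues $\pm1,\pm2$. Then $W(\lambda)=6(\lambda^2-2)$. The Ritz values of $\operatorname{diag}(\lambda^2+\lambda-2,\lambda^2-\lambda-2)$ always have product $-2$. Those of $\operatorname{diag}(\lambda^2-1,\lambda^2-4)$ always have sum $0$. Their only common pair is $\pm\sqrt2$, and every member of $\mathcal H(\Lambda)$ attains it.

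**Remark 4.1.** For any one simple $\Lambda$, item 1 of Theorem 4.1 implies Lemma 4.1 in dimension $n$, by item 3 of Lemma 2.1. The existence statement is thus equivalent to the Sinkhorn normal form.

### 4.2 Real hyperplanes and higher degrees

A matrix polynomial $\boldsymbol P$ of degree $d$ with Hermitian coefficients is *hyperbolic* if its leading coefficient is positive definite and $x^{\rm H}\boldsymbol P(\lambda)x$ has $d$ distinct real zeros for every $x\ne0$. Its Ritz values are the zeros of $\det(X^{\rm H}\boldsymbol P(\lambda)X)$. The next theorem shows that Theorem 4.1 depends on both the field and the degree.

**Theorem 4.2.**

1. *If $\Lambda$ is simple, there are three members of $\mathcal H(\Lambda)$ with real coefficients that have no common list of Ritz values on real hyperplanes.*
2. *Let $d\ge3$. Let $\lambda_{i,j}$, for $1\le i\le n$ and $1\le j\le d$, be distinct real numbers with $\max_i\lambda_{i,j}<\min_i\lambda_{i,j+1}$ for $j<d$. There are two diagonal hyperbolic polynomials of degree $d$ with these eigenvalues that have no common list of Ritz values on hyperplanes of $\mathbb C^n$.*

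*Proof.* For item 1, take the polynomials (4.1) and $\boldsymbol Q_\Upsilon$, where $\Upsilon$ rotates the first two coordinates by $\pi/4$ and fixes the others. A common list must be $\mu_W$. A real unit normal $y$ attaining it for $\boldsymbol Q_\Upsilon$ must satisfy $|y|^2=|\Upsilon^{\rm T}y|^2=u$. But $y_1=\pm y_2$ forces one entry of $\Upsilon^{\rm T}y$ to vanish.

For item 2, let $\pi_i(\lambda)=\prod_j(\lambda-\lambda_{i,j})$. Obtain $\hat\pi_i$ from $\pi_i$ by replacing the zero $\lambda_{i,3}$ with $\lambda_{i+1,3}$, where $i+1$ is taken cyclically. Both $\operatorname{diag}(\pi_i)$ and $\operatorname{diag}(\hat\pi_i)$ are definite, with alternating signs, on the $d+1$ intervals that separate and surround the $d$ groups of zeros. Both are therefore hyperbolic, and their determinants are equal.

Suppose they have the same Ritz values on $y^\perp$ and $\hat y^\perp$, respectively. By (2.5), for some constant $\gamma\neq0$,

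$$\sum_i\frac{|y_i|^2}{\pi_i(\lambda)}=\gamma\sum_i\frac{|\hat y_i|^2}{\hat\pi_i(\lambda)} .$$

Comparing residues shows that the affine function

$$t\mapsto|y_i|^2(t-\lambda_{i+1,3})-\gamma|\hat y_i|^2(t-\lambda_{i,3})$$

vanishes at $\lambda_{i,1}$ and at $\lambda_{i,2}$, and so identically. Taking $t=\lambda_{i,3}$ gives $y_i=0$. This holds for every $i$, a contradiction. $\square$

### 4.3 Rayleigh quotients

For $k=1$, the Ritz values are the zeros $\rho_-(x)<\rho_+(x)$ of $x^{\rm H}\boldsymbol Q(\lambda)x$. Again two diagonal polynomials decide what is guaranteed.

**Theorem 4.3.** *Let $\mu=(\mu^-,\mu^+)\in\mathcal I_1(\Lambda)$, and put*

$$\sigma_i=\frac{\lambda_i^+-\mu^+}{\lambda_i^+-\mu^-},\qquad \tau_i=\frac{\lambda_i^--\mu^-}{\mu^+-\lambda_i^-}.$$

*The following statements are equivalent.*

1. $\mu\in\mathcal G_1(\Lambda)$.
2. *Both $\operatorname{diag}\big((\lambda-\lambda_i^-)(\lambda-\lambda_i^+)\big)$ and $\operatorname{diag}\big((\lambda-\lambda_{n+1-i}^-)(\lambda-\lambda_i^+)\big)$ attain $\mu$.*
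3. *The origin lies in the convex hull of $\{(\sigma_i,\tau_i)\}_{i=1}^n$ and in that of $\{(\sigma_i,\tau_{n+1-i})\}_{i=1}^n$.*

*Proof.* The functions $\sigma(s)=(s-\mu^+)/(s-\mu^-)$ and $\tau(t)=(t-\mu^-)/(\mu^+-t)$ increase on $[\lambda_1^+,\lambda_n^+]$ and $[\lambda_1^-,\lambda_n^-]$, respectively. For $\boldsymbol Q\in\mathcal H(\Lambda)$, let $T=-\boldsymbol Q(\mu^+)+\iota\,\boldsymbol Q(\mu^-)$. With $s=\rho_+(x)$ and $t=\rho_-(x)$,

$$x^{\rm H}Tx=(x^{\rm H}Ax)(s-\mu^-)(\mu^+-t)\,\big[\sigma(s)+\iota\,\tau(t)\big], \tag{4.2}$$

and the factor before the bracket is positive. So $\boldsymbol Q$ attains $\mu$ if and only if the numerical range of $T$ contains $0$. The numerical range of a diagonal matrix is the convex hull of its diagonal entries. This proves that items 2 and 3 are equivalent, and item 1 clearly implies item 2.

Suppose now that some $\boldsymbol Q\in\mathcal H(\Lambda)$ does not attain $\mu$. The numerical range is compact and convex, so (4.2) gives real $\alpha,\beta$ with

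$$\alpha\,\sigma(\rho_+(x))+\beta\,\tau(\rho_-(x))>0\quad\text{for all }x\ne0 .$$

Let $a_1\le\dots\le a_n$ be the numbers $\alpha\sigma_i$, and let $b_1\le\dots\le b_n$ be the numbers $\beta\tau_i$.

By Duffin's min-max principles ([4], [10, Theorem 3.2]), for either type, $\rho_\pm\le\lambda_i^\pm$ on some subspace of dimension $i$, and $\rho_\pm\ge\lambda_i^\pm$ on some subspace of dimension $n+1-i$. Hence $\alpha\sigma(\rho_+)\le a_i$ on a subspace of dimension $i$, and $\beta\tau(\rho_-)\le b_{n+1-i}$ on one of dimension $n+1-i$. These subspaces share a nonzero vector, so $a_i+b_{n+1-i}>0$ for all $i$.

These sums are the values of the linear functional $(\alpha,\beta)$ on the first set in item 3 if $\alpha\beta<0$, and on the second set otherwise. Thus item 3 fails. $\square$

**Example 4.2.** Take $\Lambda_-=\operatorname{diag}(-3,-2,0)$, $\Lambda_+=\operatorname{diag}(\frac13,1,3)$, and $\mu=(-1,1)$. Then $(\sigma_i)=(-\frac12,0,\frac12)$ and $(\tau_i)=(-\frac12,-\frac13,1)$. Both convex hulls are nondegenerate triangles, and the origin has barycentric coordinates $(2,3,2)/7$ in each. So $\mathcal G_1(\Lambda)$ contains a neighborhood of $\mu$, although $\mathcal G_2(\Lambda)$ is a single point.

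## 5 Lower bounds for a given polynomial

### 5.1 Statements and a construction

By Remark 2.1, the inequalities (1.3) for hyperplanes can be improved for every individual polynomial with simple quadratic eigenvalues. The Tarski-Seidenberg theorem ensures that finitely many polynomial conditions describe $\mathcal R_{n-1}(\boldsymbol Q)$ exactly. For a Hermitian matrix, $2n-2$ linear inequalities suffice. The next theorem rules out anything comparable here, even with coefficients depending arbitrarily on $\boldsymbol Q$.

**Theorem 5.1.** *For each $n\ge8$ there is a hyperbolic $\boldsymbol Q$ with real coefficients and quadratic eigenvalues $\pm1,\dots,\pm n$ that has the following property. Let $F_1,\dots,F_K$ be nonzero real polynomials in $2n-2$ variables. If, for $\mu\in\mathcal I_{n-1}(\Lambda)$, the signs (negative, zero, or positive) of $F_1(\mu),\dots,F_K(\mu)$ determine whether $\mu\in\mathcal R_{n-1}(\boldsymbol Q)$, then*

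$$\sum_{j=1}^K\deg F_j\ \ge\ 2^{\lfloor n/4\rfloor-2}.$$

The second bound concerns arbitrary algorithms. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP.

**Theorem 5.2.** *The following problem is $\exists\mathbb R$-complete. Given a hyperbolic $\boldsymbol Q$ of order $n$ with rational symmetric coefficients, and a monic rational polynomial $g$ of degree $2n-2$, decide whether the zeros of $g$ are the Ritz values of $\boldsymbol Q$ on some hyperplane of $\mathbb C^n$.*

*It remains so when the quadratic eigenvalues are $\pm1,\dots,\pm n$ and $g$ is a specific polynomial, depending only on $n$, whose zeros satisfy (1.3).*

Both proofs use one construction. Let $D=\operatorname{diag}(1,\dots,n)$, and take $\Lambda_+=D$ and $\Lambda_-=-D$. This lists the neg-type quadratic eigenvalues in reverse order, which only permutes the columns of $\Upsilon$ and the entries of $q$ in section 2.

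Let $m\le n/2$, and let $\mathcal V\subseteq\mathbb C^m$ be a subspace with orthogonal projector $\Pi$. The matrix

$$\Upsilon=\begin{bmatrix}\Pi&I_m-\Pi&0\\ I_m-\Pi&\Pi&0\\0&0&I_{n-2m}\end{bmatrix} \tag{5.1}$$

is Hermitian and unitary. Write $\boldsymbol Q_{\mathcal V}$ for the resulting polynomial (2.1). Its coefficients are real, or rational, whenever $\mathcal V$ is spanned by real, or rational, vectors.

**Lemma 5.1.** *Let $p\in\Delta$ satisfy $p_i=0$ for $i>m$. Then $\mu(p,p)\in\mathcal R_{n-1}(\boldsymbol Q_{\mathcal V})$ if and only if some $z\in\mathcal V$ has $|z_i|^2=p_i$ for $1\le i\le m$.*

*Proof.* Apply item 3 of Lemma 2.1. The equation $|y|^2=p$ means that $y=(z,0,0)$ with $|z_i|^2=p_i$. Then $\Upsilon^{\rm H}y=(\Pi z,(I_m-\Pi)z,0)$. So $|\Upsilon^{\rm H}y|^2=p$ holds exactly when $(I_m-\Pi)z=0$. $\square$

### 5.2 Proof of Theorem 5.1

We construct a line segment that enters and leaves $\mathcal R_{n-1}(\boldsymbol Q_{\mathcal V})$ exponentially often. The subspace $\mathcal V$ encodes $N$ triangles that can be reflected independently, a familiar device in the study of linkages. Set

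$$N=\lfloor n/4\rfloor-1,\qquad m=2N+2\le n/2 .$$

*The segment.* For $t\in[m-\frac12,m]$, let $b_j=j+\frac12$ for $j\le m-2$, and let $b_{m-1}=t$. Let $\mu[t]$ be the ordered list of the numbers

$$\pm b_1,\dots,\pm b_{m-1},\ \pm(m+1),\dots,\pm n .$$

It lies in $\mathcal I_{n-1}(\Lambda)$ and is an affine function of $t$. Expand

$$\frac{\prod_{j=1}^{m-1}(\lambda^2-b_j^2)}{\prod_{i=1}^m(\lambda^2-i^2)}=\sum_{i=1}^m\frac{w_i(t)}{\lambda^2-i^2},\qquad 
w_i(t)=\frac{\prod_{j=1}^{m-1}(i^2-b_j^2)}{\prod_{l\le m,\ l\ne i}(i^2-l^2)} .$$

For $i<m$ we have $w_i(t)>0$ throughout the interval. Also $w_m(t)>0$ for $t<m$, and $w_m(m)=0$. Put $\ell_i(t)=\sqrt{w_i(t)/i}$. Since

$$\frac1{\lambda-i}-\frac1{\lambda+i}=\frac{2i}{\lambda^2-i^2},$$

comparison with (2.3) shows that $\mu[t]=\mu(p,p)$, where $p$ is proportional to $(\ell_1(t)^2,\dots,\ell_m(t)^2,0,\dots,0)$. As $\mathcal V$ is closed under scaling, Lemma 5.1 gives

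$$\mu[t]\in\mathcal R_{n-1}(\boldsymbol Q_{\mathcal V})\iff\text{some }z\in\mathcal V\text{ has }|z_i|=\ell_i(t)\text{ for all }i\le m. \tag{5.2}$$

*The subspace.* For a number $\varepsilon>0$ to be chosen below, let $\mathcal V$ consist of the vectors $z$ given by

$$\begin{aligned}
z_j&=\ell_j(m)\,\zeta_j, & z_{N+j}&=\ell_{N+j}(m)\,\frac{\zeta_0+\zeta_j}{\sqrt2}\qquad(1\le j\le N),\\
z_{m-1}&=\ell_{m-1}(m)\,\zeta_0, & z_m&=\varepsilon\sum_{j=1}^N2^{j-1}\zeta_j ,
\end{aligned}$$

where $\zeta_0,\dots,\zeta_N\in\mathbb C$. This subspace is spanned by real vectors.

For $i<m$, put $r_i=r_i(t)=\ell_i(t)/\ell_i(m)$. After multiplying $z$ by a phase, the first $m-1$ conditions in (5.2) become

$$\zeta_0=r_{m-1},\qquad|\zeta_j|=r_j,\qquad|\zeta_0+\zeta_j|^2=2r_{N+j}^2\qquad(1\le j\le N).$$

For $t$ near $m$, their solutions are exactly $\zeta_j=\alpha_j(t)+\iota\,s_j\beta_j(t)$ with $s\in\{\pm1\}^N$, where

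$$\alpha_j=\frac{2r_{N+j}^2-r_j^2-r_{m-1}^2}{2r_{m-1}},\qquad\beta_j=\sqrt{r_j^2-\alpha_j^2}.$$

These functions are continuous, with $\alpha_j(m)=0$ and $\beta_j(m)=1$. Define

$$h_s(t)=\Big|\sum_{j=1}^N2^{j-1}\big(\alpha_j(t)+\iota\,s_j\beta_j(t)\big)\Big| .$$

As $s$ varies, $h_s(m)=|\sum_j2^{j-1}s_j|$ takes exactly the values $1,3,\dots,2^N-1$. Choose $t_0\in[m-\frac12,m)$ so that, on $[t_0,m]$, all $\beta_j$ are positive and

$$|h_s(t)-h_s(m)|<1\quad\text{for all }s. \tag{5.3}$$

This choice does not involve $\varepsilon$. Now set $\varepsilon=2^{-N}\ell_m(t_0)$ and $h(t)=\ell_m(t)/\varepsilon$. For $t\in[t_0,m]$, condition (5.2) becomes

$$\mu[t]\in\mathcal R_{n-1}(\boldsymbol Q_{\mathcal V})\iff h(t)=h_s(t)\text{ for some }s. \tag{5.4}$$

*Counting zeros.* The function $h$ is continuous, with $h(t_0)=2^N$ and $h(m)=0$. With $L=2^{N-1}$, we can therefore choose

$$t_0<t_1<\dots<t_L=m,\qquad h(t_l)=2^N-2l .$$

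By (5.3), no $h_s(t)$ is an even integer. So none of the points $\mu[t_l]$ is attained.

For $0\le l<L$, choose $s$ with $h_s(m)=2^N-2l-1$. By (5.3), $h-h_s$ is positive at $t_l$ and negative at $t_{l+1}$. By (5.4), $\mu[t_l^*]$ is attained for some $t_l^*\in(t_l,t_{l+1})$.

It follows that, for each $l<L$, one of the polynomials $t\mapsto F_j(\mu[t])$ has different signs at $t_l$ and $t_l^*$. That polynomial is not identically zero, and it has a zero in $[t_l,t_l^*]$. These $L$ intervals are disjoint. Hence

$$\sum_j\deg F_j\ge L=2^{\lfloor n/4\rfloor-2}. \qquad\square$$

### 5.3 Proof of Theorem 5.2

By (2.5), the answer is yes exactly when there are $y\in\mathbb C^n$ and a real $\gamma\ne0$ with

$$y^{\rm H}\operatorname{adj}(\boldsymbol Q(\lambda))\,y=\gamma\,g(\lambda).$$

The coefficients of the adjugate can be computed in polynomial time. Comparing coefficients of $\lambda$ gives quadratic equations in $\gamma$ and the real and imaginary parts of $y$. So the problem belongs to $\exists\mathbb R$.

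For hardness, we use the following theorem of Schaefer [13]. It is $\exists\mathbb R$-complete to decide whether the vertices of a finite graph can be mapped to the plane, not necessarily injectively, so that every edge has length $1$.

Given a graph with $m\ge1$ edges, orient its edges. Let $\mathcal V\subseteq\mathbb C^m$ be the column space of its signed edge-vertex incidence matrix. Identifying the plane with $\mathbb C$, the members of $\mathcal V$ are the lists of edge vectors produced by placements of the vertices. A placement with unit edges thus exists exactly when some $z\in\mathcal V$ has $|z_i|=1$ for all $i$.

Take $n=2m$, and let $p_i=1/m$ for $i\le m$ and $p_i=0$ otherwise. By Lemma 5.1 and scaling, the placement exists if and only if $\boldsymbol Q_{\mathcal V}$ attains the zeros of $g=g_{p,p}$. This $g$ depends only on $n$, and its zeros satisfy (1.3) by Lemma 2.1. The projector $\Pi$, the coefficients of $\boldsymbol Q_{\mathcal V}$, and those of $g$ are rational and computable in polynomial time. $\square$

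**Remark 5.1.** Equal weights on all $n$ indices give the Wronskian, for which the answer is always yes. Equal weights on half of the indices give an $\exists\mathbb R$-complete problem.

## 6 Concluding remarks

For either type alone, the interlacing inequalities of [10, 14] describe the Ritz values of every HQEP exactly, as they do for a Hermitian matrix. For both types on hyperplanes, the analogy breaks down. Simple quadratic eigenvalues guarantee only the zeros of one Wronskian. An exact description for a given polynomial can require exponential total degree, and no polynomial-time test exists unless $\mathrm P=\exists\mathbb R$.

Three questions are not settled here.

- For $2\le k\le n-2$, we have shown only that $\mathcal G_k(\Lambda)$ is nonempty. A description like those for $k=1$ and $k=n-1$ is missing.
- With multiple quadratic eigenvalues, $\mu_W$ is still guaranteed but need not be the only such list. For example, if all $\lambda_i^-$ coincide, Theorem 3.1 gives $\mathcal G_k(\Lambda)=\mathcal I_k(\Lambda)$. We have not determined $\mathcal G_{n-1}(\Lambda)$ for general multiplicities.
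- The lists used in section 5 contain Ritz values equal to quadratic eigenvalues. We do not know whether both lower bounds persist when only strictly interlacing lists are considered.
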